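\documentclass[10pt,aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title{Sequence memory of quantum Potts-Hopfield neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A coherent drive has been predicted to make an open quantum Potts-Hopfield network alternate between two of its patterns. We ask how much such oscillations can store. We consider $q$-level neurons with symmetric Hebbian couplings, random patterns and heat-bath jumps, in the limit of many neurons at a fixed number of patterns. A pattern counts as retrieved when the local fields reproduce it. For any $0<c<1/2$ and large $q$ we construct a time-independent single-neuron Hamiltonian for which, at strong drive and a suitable temperature, every cyclically ordered list of $\lfloor cq^3/\ln q\rfloor$ distinct patterns is replayed by its own stable limit cycle, with one reference pattern between the items. No Hamiltonian improves this order for replays whose error is polynomially small in $q$ and whose period vanishes at strong drive. With $q$ patterns and repetitions allowed we obtain, for any $\eta>0$, more than $\exp(q^{3-\eta})$ limit cycles with basins of inverse-polynomial radius. The same network has at most $\exp O(q^2\ln q)$ such attractors under any time-independent classical single-neuron drive, and at most $\exp O(q^3\ln q)$ under any quantum one. With all other parameters fixed, the cycles survive for times exponential in the number of neurons.
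\end{abstract}

\maketitle

\section{Introduction}

Attractor neural networks keep information in the long-time behavior of interacting spins. In the Hopfield model \cite{Hopfield} and its multi-level Potts version \cite{Kanter} the couplings are symmetric, the dynamics lowers a free energy, and each memory is static. Sequences are usually stored by writing their order into asymmetric couplings \cite{SK,Mishima,Kumar}. A different task, known as working memory, is to hold an arbitrary list of familiar items without changing any coupling. Oscillating networks can do this by activating the items in turn \cite{HornUsher,Lisman}, but the models of Refs.~\cite{HornUsher,Lisman,HornOpher} hold only a handful of them.

Quantum coherence is another source of oscillations. Rotondo \emph{et al.}\ found limit cycles in a dissipative Hopfield network with a transverse field \cite{Rotondo}. Fiorelli, Lesanovsky and M\"uller introduced the quantum Potts-Hopfield network \cite{FLM}. Integrating approximately closed mean-field equations for three levels, they saw two patterns being retrieved alternately. They proposed this as a new kind of retrieval, and asked whether quantum networks can store more than classical ones. Later work established the mean-field limit and its fluctuations \cite{FMLC,Fluct}, and studied small networks and higher-order couplings \cite{Torres,Kimura}. Capacities have been obtained for abstract quantum maps \cite{Lewenstein,Labay}, and by replica methods for driven networks \cite{Bodeker} and vector spins \cite{Barney}. These capacities concern static memories. To our knowledge the capacity of the oscillating phase as a sequence memory has not been determined.

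In this work we show that patterns can alternate in far longer lists, and in any order. For large $q$, heat-bath jumps and a suitable strong drive, a single network has a stable limit cycle for every list of about $cq^3/\ln q$ distinct patterns, where $c<1/2$ is arbitrary. A list is loaded simply by presenting it. The order $q^3/\ln q$ is optimal for fast replay with polynomially small error. We also prove a quantum advantage. With $q$ patterns, the attractors with basins of inverse-polynomial radius can encode nearly $q^3$ bits, against $O(q^2\ln q)$ when the drive is replaced by any classical Markov process on each neuron. The results hold in the zero-load regime of Ref.~\cite{FLM}, with retrieval read from the local fields.

The mechanism is that the coherences of the neurons form a delay line, whose kernel is the spectral form factor of the drive. Storage in delayed feedback loops is a classical idea \cite{Foss}, as is the division of a cycle into slots by a faster rhythm \cite{Lisman}. Our random spectrum is related to the small quantum automata of Ambainis and Freivalds \cite{AF}, and the advantage resembles that of quantum over classical clocks \cite{Woods}. The main work is to show that the network generates the slots by itself, and that the resulting cycles are stable.

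\section{q-state Potts-Hopfield neural network}

There are $N$ neurons with states $\sigma_i\in\mathbb Z_q$, and $p$ patterns with independent uniform entries $\xi_i^\mu\in\mathbb Z_q$, $\mu=0,\dots,p-1$. The overlaps and the Hebbian energy are
\begin{equation}
m^\mu=\frac1{N(q-1)}\sum_i\big(q\delta_{\sigma_i,\xi_i^\mu}-1\big),\qquad
-\frac{N(q-1)^2}{2}\sum_\mu(m^\mu)^2 .
\end{equation}
This is the normalization of Ref.~\cite{FLM}, up to a self-interaction that vanishes as $N\to\infty$. At inverse temperature $\beta$ put $x^\mu=\beta q(q-1)m^\mu$. The \emph{type} of a neuron is its list $\xi=(\xi^0,\dots,\xi^{p-1})$ of pattern entries. A heat-bath update sends a neuron of type $\xi$ to the state $a$ with probability
\begin{equation}
G_a(\xi,x)=\frac{e^{h_a}}{\sum_be^{h_b}},\qquad h_a=\sum_\mu x^\mu\delta_{\xi^\mu,a}.
\end{equation}
Writing $\E$ for the average over uniformly distributed types, define
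\begin{equation}
P_\mu(x)=\E\,G_{\xi^\mu}(\xi,x),\qquad F_\mu=\frac{qP_\mu-1}{q-1}.
\end{equation}
Then $F=\nabla\Psi$ for the convex function $\Psi=(q\,\E\ln\sum_ae^{h_a}-\sum_\mu x^\mu)/(q-1)$.

We say that pattern $\mu$ is \emph{retrieved with error $\varepsilon$} if $P_\mu(x)\ge1-\varepsilon$. One parallel update of the current configuration then reproduces the pattern on all but a fraction $\varepsilon$ of the neurons. The overlap itself may be small.

\section{Quantum model}

Each neuron now has the Hilbert space $\mathbb C^q$, and the overlaps become diagonal operators. The state obeys a Lindblad equation with Hamiltonian and jump operators
\begin{equation}\label{model}
\lambda\sum_iH_i,\qquad \hat J^{\,i}_{ab}=\ket b\!\bra a_i\sqrt{G_b(\xi_i,\hat x)},\qquad a,b\in\mathbb Z_q .
\end{equation}
The same matrix $H$ acts on every neuron and does not depend on the patterns. We depart from Ref.~\cite{FLM} in two ways. We use heat-bath jumps between all levels, including $a=b$, instead of thermal jumps between neighboring levels. We also allow $H$ to connect levels that are not neighbors.

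For $N\to\infty$ at fixed $q$ and $p$, the average state $\rho_\xi$ of the neurons of type $\xi$ satisfies
\begin{equation}\label{mf}
\dot\rho_\xi=\cD\rho_\xi-\rho_\xi+\sum_aG_a(\xi,x)\ket a\!\bra a,\qquad
m^\mu=\frac{q\,\E\bra{\xi^\mu}\rho_\xi\ket{\xi^\mu}-1}{q-1},
\end{equation}
with $\cD=-i\lambda[H,\cdot\,]$. Limits of this kind were proved in Ref.~\cite{FMLC}, and Appendix~\ref{appN} gives the argument for our rates. For comparison we also allow other time-independent $\cD$. A \emph{quantum drive} is any Lindblad generator. A \emph{classical drive} is any Markov generator, reversible or not, and the $\rho_\xi$ are then diagonal.

Pattern $0$ serves as a reference, and the other labels are called \emph{letters}. A periodic solution \emph{replays} the word $w=(w_1,\dots,w_L)$ with error $\varepsilon$ if a period can be cut into $2L$ equal intervals, labeled in order by
\[
w_1,0,w_2,0,\dots,w_L,0,
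\]
so that each label is retrieved with error $\varepsilon$ during at least nine tenths of its interval. An \emph{attractor of margin $\Delta$} is a nonempty compact set, mapped onto itself by the flow, that attracts all states within distance $\Delta$. The distance is $\max_\xi\|\rho_\xi-\rho'_\xi\|_1$.

\section{Networks with a circulant drive}

\subsection{Collective variables}

Let $H$ be circulant, as is the Hamiltonian of Ref.~\cite{FLM}, with distinct integer eigenvalues $E_1,\dots,E_q$. Its eigenvectors satisfy $|\langle a|E_j\rangle|^2=1/q$. Let $r(k)$ count the pairs $j\ne l$ with $E_l-E_j=k$, and put
\begin{equation}
K(\theta)=\sum_kr(k)e^{ik\theta}=|\mathrm{Tr}\,e^{i\theta H}|^2-q .
\end{equation}
For $k\neq0$ define
\begin{equation}
z_k^\mu=\beta q^2\sum_{E_l-E_j=k}\E\,\langle\xi^\mu|E_j\rangle\langle E_j|\rho_\xi|E_l\rangle\langle E_l|\xi^\mu\rangle .
\end{equation}
Completeness of the eigenvectors gives $x^\mu=\sum_kz_k^\mu$.

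\subsection{Equations of motion}

By symmetry between the levels, the last term of Eq.~\eqref{mf} has conditional mean
\begin{equation}\label{cond}
F_\mu(x)\ket a\!\bra a+(1-F_\mu(x))\one/q\qquad\text{given }\xi^\mu=a .
\end{equation}
Hence the equations close exactly: $\dot z_k=(i\lambda k-1)z_k+\beta r(k)F(x)$. For $X(\theta)=\sum_kz_ke^{ik\theta}\in\mathbb R^p$ they read
\begin{equation}\label{line}
\partial_tX=\lambda\partial_\theta X-X+\beta K(\theta)F(X(0)).
\end{equation}
This describes a circular delay line, which is read at $\theta=0$.

Let $\cP$ be the space of real trigonometric polynomials with frequencies in the support of $r$. Integrals, convolutions and norms on the circle use the measure $d\theta/2\pi$. Averaging Eq.~\eqref{line} in the rotating frame gives, on $\cP^p$,
\begin{equation}\label{av}
\dot Y=v(Y)=-Y+\beta K*F(Y).
\end{equation}
This is gradient descent for the rotation-invariant functional
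\begin{equation}
\cF(Y)=\tfrac12\|Y\|_*^2-\int\Psi(Y),\qquad \|Y\|_*^2=\sum_{\mu,k}\frac{|\hat Y^\mu(k)|^2}{\beta r(k)},
\end{equation}
in the metric $\|\cdot\|_*$. Suppose $r(L)>0$. We fix the phase by the hyperplane $\cP_0\subset\cP^p$ on which $Y^0$ has no $\sin L\theta$ term.

\begin{lemma}\label{lemav}
Let $Y$ be a critical point of $\cF|_{\cP_0}$ such that $Y^0$ has a nonzero $\cos L\theta$ term, and suppose that
\begin{equation}\label{hess}
\int y\cdot DF(Y)y\le\tfrac12\|y\|_*^2\qquad\text{for all }y\in\cP_0 .
\end{equation}
Then for large $\lambda$, Eq.~\eqref{mf} has an exponentially stable limit cycle with a period $\tau\sim2\pi/\lambda$, on which $x(t)-Y(2\pi t/\tau)\to0$ uniformly as $\lambda\to\infty$.
\end{lemma}

The proof is in Appendix~\ref{appav}.

\section{Results}

\subsection{Purely dissipative case}

Without a drive the overlaps follow the gradient flow $\dot m=-m+F(x)$, so nothing is replayed. An irreversible classical drive need not give a gradient flow. The following bound limits what it can store, whatever its strength and whatever the nature of the attractors.

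\begin{theorem}\label{thcount}
For all $q,p,\beta$ and $0<\Delta\le1$, Eq.~\eqref{mf} has at most $(1+4pq/\Delta)^{pd}$ pairwise disjoint attractors of margin $\Delta$. Here $d=q$ for a classical drive and $d=q^2$ for a quantum drive.
\end{theorem}

\subsection{Quantum effects}

Our main result is that one Hamiltonian supports all lists at once.

\begin{theorem}\label{thmain}
For every $0<c<1/2$ there is $\delta\in(0,1]$, equal to $1$ for small $c$, with the following property. Let $q$ be large, and set
\[
L=\lfloor cq^3/\ln q\rfloor,\qquad \beta=2L(\ln q)^2/q^2 .
\]
There is a circulant $H$ such that, for every $p>L$ and all sufficiently large $\lambda$, every word of $L$ distinct letters is replayed with error $q^{-\delta+o(1)}$ by an exponentially stable limit cycle of period $\sim2\pi/\lambda$. The network converges to this cycle if its updates are forced to the patterns $w_1,0,\dots,w_L,0$, in equal intervals and with period $2\pi/\lambda$, for long enough and are then released.
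\end{theorem}

The scale of $L$ has a simple explanation. For a random spectrum, $K$ has a peak of height about $q^2$ and is of order $q$ away from the peak. The peak returns the current item after one revolution. Each level of a neuron also receives the background of about $L/q$ other items. The largest of the $q$ resulting fluctuations is about $q\sqrt{2(L/q)\ln q}$, which equals $q^2$ at $L=q^3/(2\ln q)$. To keep the items from drifting together we give the Bohr frequency $L$ an increased multiplicity. The reference pattern then builds up a large oscillation, which opens one window for each item. The overlap with the current item is about $1/(2L)$.

No other Hamiltonian does essentially better. Let $d(H)\le q^2-q+1$ be the number of distinct differences of eigenvalues of $H$, zero included.

\begin{theorem}\label{thconv}
Fix any $q,p,\beta$, any Hermitian $H$, and $1/q\le\varepsilon\le1/32$. Suppose that along a sequence $\lambda\to\infty$ there are solutions that retrieve $L$ distinct patterns with error $\varepsilon$ within a time interval whose length tends to zero. Then
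\[
L\le \frac{C\,q\,d(H)}{\ln(1/\varepsilon)}
\]
with an absolute constant $C$.
\end{theorem}

Thus at error $q^{-a}$, for any fixed $0<a<1$, the longest fast replay of distinct patterns has length $\Theta(q^3/\ln q)$.

To compare with Theorem~\ref{thcount} we use fewer patterns and allow repetitions.

\begin{theorem}\label{thadv}
Fix $0<\eta\le1/3$ and let $p=q$ be large. There are a circulant $H$, a finite $\beta$ and a length $L\sim q^{3-\eta}$ such that, for all sufficiently large $\lambda$, Eq.~\eqref{mf} has $q^{(1-o(1))L}$ distinct exponentially stable limit cycles that replay words of length $L$ with error $q^{-1+o(1)}$. Each has margin $q^{-C}$, with $C$ independent of $q$.
\end{theorem}

At this margin the choice of attractor encodes more than $q^{3-\eta}$ bits. By Theorem~\ref{thcount}, the same neurons, couplings and update rule give $O(q^2\ln q)$ bits under any classical drive and at any temperature. The exponent $3$ cannot be raised by any quantum drive. Theorems~\ref{thmain} and \ref{thadv} are proved in Appendix~\ref{appcon}, and Theorems~\ref{thcount} and \ref{thconv} in Appendix~\ref{appup}.

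\subsection{Finite networks}

At finite $N$ the entries of $\rho_\xi$ correspond to collective observables, namely averages of single-neuron operators over the neurons of type $\xi$. A \emph{limiting distribution} is a probability measure on the states $(\rho_\xi)$ whose moments are the limits of the moments of these observables along a subsequence $N\to\infty$.

\begin{theorem}\label{thN}
Fix $q,p,\beta,\lambda,H$, an exponentially stable limit cycle $\mathcal O$ and $\epsilon>0$. There are $b>0$ and a neighborhood of $\mathcal O$ such that the following holds for almost all patterns. Start the model \eqref{model} in $\bigotimes_i\rho_{\xi_i}$, with $(\rho_\xi)$ in that neighborhood. For any times $t_N\le e^{bN}$, every limiting distribution is supported within distance $\epsilon$ of $\mathcal O$.
\end{theorem}

The phase of the replay may diffuse during this time, but the list and its cyclic order are kept.

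\section{Conclusions and Outlook}

A suitable strong coherent drive turns a heat-bath Potts-Hopfield network into a working memory for lists of order $q^3/\ln q$ patterns. Measured by the number of robust attractors, its capacity exceeds that of the same network under every classical drive. This gives a positive answer to the capacity question of Ref.~\cite{FLM} for oscillating memories, within the model \eqref{model}.

The results do not concern the critical ratio $p/N$ of static patterns, and the classical bound does not cover other architectures. They are asymptotic: $q$ is large, $\lambda$ is large depending on $q$ and $p$, and $N$ is taken larger still. In particular they do not settle the phase diagram of the three-level model of Ref.~\cite{FLM}. It remains open whether the constant $1/2$ is optimal, how many neurons a given list requires, and whether lists can be drawn from an extensive set of patterns.

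\appendix

\section{Averaging}\label{appav}

We prove Lemma~\ref{lemav} by the usual return-map argument \cite{SVM}. On the part of $\cP_0$ where the $\cos L\theta$ term of $y^0$ is nonzero, $\partial_\theta y$ is transverse to $\cP_0$. In the time $\lambda t$, Eq.~\eqref{line} is a smooth perturbation of rigid rotation. Its return map after one full revolution is therefore
\[
y\mapsto y+\frac{2\pi}\lambda v_0(y)+O(\lambda^{-2}),
\]
locally uniformly in $C^1$, where $v_0$ is the projection of $v$ onto $\cP_0$ along $\partial_\theta y$.

Rotation invariance gives $v\perp\partial_\theta y$. Hence $v(Y)=0$ and $d\cF(v_0)=-\|v\|_*^2$. By Eq.~\eqref{hess}, $Y$ is a nondegenerate minimum of $\cF|_{\cP_0}$. Near $Y$ the quantity $\cF-\cF(Y)$ therefore decays exponentially along $v_0$, so $Y$ is a hyperbolic sink. The implicit function theorem gives an attracting hyperbolic fixed point of the return map within $O(1/\lambda)$ of $Y$. Its basin contains a neighborhood of $Y$ that is independent of $\lambda$. The iterates approximate the flow of $v_0$ over bounded times, so \emph{every compact subset of the basin of $Y$ under $v_0$ is attracted for large $\lambda$}.

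Given the periodic function $x(t)$, Eq.~\eqref{mf} is linear in $\rho_\xi$ and contracts at rate one. Its unique periodic solution consists of density matrices, and by uniqueness it reproduces the periodic $z_k$. The same contraction carries exponential stability from the $z_k$ to the $\rho_\xi$. \qed

\section{Construction of the limit cycles}\label{appcon}

\subsection{Parameters}

Throughout, $q$ is large. Constants may depend on $c$ or $\eta$, but not on $q$, $p$, $\theta$ or the word. We write $a\prec b$ for $a\le(\ln q)^Cb$. Put
\[
S=\ln^2q,\qquad D=\lceil\ln^3q\rceil,\qquad W=\ln^6q .
\]
With $\sinc y=(\sin y)/y$, an integer $B\ge4$ and a constant $c'>0$, define
\[
g_0=\sinc^2\frac\pi{2B},\qquad \kappa=\frac1{10}\Big(\sinc^2\frac\pi{4B}-g_0\Big),\qquad
\delta=\min\Big\{1,\frac{\kappa^2}{2c'},\frac{g_0^2}{2c'}-1\Big\}.
\]
We treat two cases together.
\begin{itemize}
\item Case I (Theorem~\ref{thmain}). Choose $B,c'$ with $c<c'<g_0^2/2$. For small $c$ take $B=4$ and $c'=2c$, so that $\delta=1$. Put $n=1$ and $R=\lceil q^{\delta/4}\rceil$.
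\item Case II (Theorem~\ref{thadv}). Take $B=4$ and $c'$ so small that $\delta=1$. Let $L$ be a multiple of $3D$ nearest to $q^{3-\eta}$. Put $n=2L/q$ and $R=\lceil q^{3\eta/4}\rceil$.
\end{itemize}
In both cases set
\[
\beta=\frac{2LS}{q^2},\qquad \Lambda=\frac{2\beta Rq}{\pi(q-1)},\qquad \chi=\frac{q^3}{LR^2}.
\]
Up to logarithms, $\chi$ is $q^{-\delta/2}$ in Case I and $q^{-\eta/2}$ in Case II. So any quantity $\prec\chi$ or $\prec1/R$ tends to zero. Substitution gives
\begin{equation}\label{par}
\frac q{R\Lambda}\prec\chi,\qquad \Big(1+\frac nq\Big)\Big(q^{-\delta}+\frac1\Lambda\Big)\prec\chi,\qquad \frac{\beta R\chi}q\prec\frac1R,\qquad \Lambda\ge R\sqrt q .
\end{equation}
The \emph{slots} are $\theta_s=2\pi s/L$, their \emph{windows} are $I_s=\{|\theta-\theta_s|<\pi/2L\}$, and the \emph{walls} $\vartheta$ are the $2L$ zeros of $\cos L\theta$. Distances are measured on the circle. Let $g(\theta)$ be the mean of $K/q^2$ over $[\theta-\pi/2L,\theta+\pi/2L]$. Then $|g|\le1$ and $\beta K*1_{I_s}=Sg(\theta-\theta_s)$.

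\subsection{The Hamiltonian}

\begin{lemma}\label{lemspec}
There are distinct integers $E_1,\dots,E_q$ such that, uniformly in $\theta$:
\begin{enumerate}
\item[(i)] $r(\pm L)=R$, $r(k)\le16$ for all other $k$, and $r(k)=0$ for $|k|\ge2L$;
\item[(ii)] $|K(\theta)|/q^2$ and $|g(\theta)|$ are at most $C(1+L|\theta|)^{-2}+C(\ln q)^2/q$;
\item[(iii)] $g\ge g_0+5\kappa-o(1)$ for $|\theta|\le\pi/2L$, and $g\le g_0+o(1)$ for $|\theta|\ge3\pi/2L$;
\item[(iv)] $\sum_sg(\theta-\theta_s)^2\le(1+o(1))L/q^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=\lfloor L/B\rfloor$, which is at least a constant times $q^{8/3}$. Draw $E_1,\dots,E_{q-R}$ independently and uniformly from $\{1,\dots,M\}$. Add the copies $E_1+L,\dots,E_R+L$. Each event used below has probability tending to one.

The levels are distinct because $q^2/M\to0$. The pairs of drawn levels with a given difference form a union of paths, so nine such pairs contain five disjoint ones. The expected number of five disjoint pairs with a common difference is at most $q^{10}/M^4\to0$. Thus each difference occurs at most eight times among the drawn levels, and (i) follows.

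Let $\psi(\theta)=M^{-1}\sum_{k=1}^Me^{ik\theta}$. Hoeffding's inequality on a grid of $q^5$ points, with $R\le2q^{1/4}$, gives
\[
\sup_\theta\Big|\sum_je^{iE_j\theta}-q\psi(\theta)\Big|\le\sqrt q\ln q .
\]
Since $|\psi|\le C/(1+L|\theta|)$, this proves (ii). It also gives $K/q^2=|\psi|^2+o(1)$. Up to $o(1)$, the function $|\psi|^2$ is at least $g_0+10\kappa$ for $|\theta|\le\pi/2L$, at least $g_0$ for $|\theta|\le\pi/L$, and at most $g_0$ elsewhere. Averaging gives (iii).

By Parseval's identity on $\mathbb Z_L$, the sum in (iv) is at most
\[
\frac L{q^4}\sum_{a\in\mathbb Z_L}\Big(\sum_{k\equiv a}r(k)\Big)^2 .
\]
The class $a=0$ contains $2R$ pairs of levels, and any other class at most $48$. At most $4Rq$ pairs involve a copy or its original. The expected number of coincidences between differences of drawn levels is at most $q^4/M=o(q^2)$. So all but $o(q^2)$ pairs are alone in their class, which proves (iv).
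\end{proof}

Fix a circulant $H$ with this spectrum. Then $\|K\|_2\le Cq$, and every $\phi\in\cP$ satisfies
\begin{equation}\label{tools}
\|\phi\|_\infty\le q\|\phi\|_2,\qquad \|\phi'\|_\infty\le2L\|\phi\|_\infty,\qquad \sum_j\phi(t_j)^2\le8L\|\phi\|_2^2
\end{equation}
for points $t_j$ separated by at least $\pi/2L$. These are the Cauchy-Schwarz inequality, Bernstein's derivative bound and the large sieve \cite{Montgomery}.

\subsection{Admissible words}

Let $N_\mu$ be the set of angles within $2\pi D/L$ of a slot with $w_s=\mu$. Call $w$ \emph{admissible} if every letter $\mu$ satisfies the following.
\begin{enumerate}
\item[(W1)] It occurs at most $n$ times, and its occurrences are more than $2D$ slots apart.
\item[(W2)] For all $\theta$, the sum of $g(\theta-\theta_s)$ over its occurrences with $|\theta-\theta_s|>2\pi D/L$ has modulus at most $1/(2S)$.
\item[(W3)] $\sum_{\vartheta\in N_\mu}\phi(\vartheta)^2\le D^3q^2\|\phi\|_2^2$ for all $\phi\in\cP$.
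\end{enumerate}

\begin{lemma}\label{lemword}
In Case I every word of distinct letters is admissible. In Case II there are $q^{(1-o(1))L}$ admissible words.
\end{lemma}

\begin{proof}
In Case I the sum in (W2) has at most one term, of size $O(D^{-2})$. The sum in (W3) has at most $4D$ terms, so Eq.~\eqref{tools} suffices.

In Case II take $3D$ disjoint alphabets of size $A=\lfloor(q-1)/3D\rfloor$. Draw the $w_s$ independently, each uniformly from the alphabet numbered $s\bmod3D$. We show that $w$ is admissible with probability tending to one. Condition (W1) follows from a binomial tail bound.

The sum of $g(\theta-\theta_s)$ over a residue class modulo $3D$ involves only frequencies divisible by $L/3D$. There are at most $12D$ of these, so its modulus is at most $4LR/q^2$. Consequently the sum in (W2) has mean of modulus $\prec q^{-\eta/4}$. Its variance is $\prec q^{-\eta}$ by (iv), and its independent terms are $O(D^{-2})$. By Bernstein's tail inequality its modulus exceeds $1/(4S)$ with probability at most $2\exp(-(\ln q)^4/C)$. Between consecutive slots the set of terms is fixed and the derivative of the sum is $O(L^2)$. A union bound over letters and a grid of $q^{10}$ angles proves (W2).

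The form in (W3) is a sum of independent positive forms, each of norm at most $u=4Dq^2$. By the large sieve its mean has norm at most $8L/A\le q^2$. The matrix Chernoff bound \cite{Tropp} states that such a sum, in dimension $d$ and with mean of norm at most $\bar u$, has norm at least $t\ge e\bar u$ with probability at most $d(e\bar u/t)^{t/u}$. For $t=D^3q^2$ this is at most $q^2e^{-D^2/4}$. A union bound over letters proves (W3).
\end{proof}

\subsection{Response of a single neuron}

Let $U(x)=\E\sum_{a\ne b}G_aG_b$, which measures how undecided an update is.

\begin{lemma}\label{lemone}
Call at most $3D$ letters near and the other letters far. Suppose that $|x^\nu|\le2S$ for near letters, $|x^\nu|\le1$ for far letters, and $\sum_{\rm far}(x^\nu)^2\le c'S^2q/\ln q$.
\begin{enumerate}
\item[(a)] For far $\nu$ one has $|F_\nu|\le CU|x^\nu|/q$. For all $y\in\mathbb R^p$,
\[
y\cdot DF(x)y\prec(\partial_0F_0)(y^0)^2+U\sum_{\rm near}(y^\nu)^2+U|y|^2/q .
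\]
\item[(b)] If $|x^0|\ge W$, then $\E|G_{\xi^0}-1_{\{x^0>0\}}|\le q^{-20}$.
\item[(c)] If $x^0\le0$, one near letter has $x^\mu\ge(g_0+4\kappa)S$, and the other near letters have $x^\nu\le(g_0+\kappa)S$, then $1-P_\mu\prec q^{-\delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix far letters $\nu\ne\nu'$, and let $G^\circ$ be $G$ with $x^\nu=x^{\nu'}=0$. It is independent of $\xi^\nu$ and $\xi^{\nu'}$. While $x^\nu,x^{\nu'}$ range over $[-1,1]$, every ratio $G_a/G_a^\circ$ stays in $[e^{-4},e^4]$. Throughout this range,
\[
\partial_\nu F_\nu=\frac q{q-1}\E\,G_{\xi^\nu}(1-G_{\xi^\nu})\le CU/q .
\]
Since $F_\nu=0$ when $x^\nu=0$, the first claim follows.

For the same reason $\partial_\nu\partial_{\nu'}\Psi$ vanishes when $x^\nu=0$ or $x^{\nu'}=0$. The derivative $\partial_{h_a}^2\partial_{h_b}^2\ln\sum e^{h}$ is $O(G_aG_b)$ for $a\neq b$, and $O(G_a(1-G_a))$ for $a=b$. Comparing with $G^\circ$ and averaging over $(\xi^\nu,\xi^{\nu'})=(a,b)$ gives $|\partial_\nu^2\partial_{\nu'}^2\Psi|\le CU/q^2$. Two integrations then yield
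\[
|\partial_\nu\partial_{\nu'}\Psi|\le CU|x^\nu x^{\nu'}|/q^2 .
\]
So the far block of $DF$ has norm at most $CU/q+CUq^{-2}\sum_{\rm far}(x^\nu)^2\prec U/q$. The near block has trace at most $6DU$. As $DF$ is positive semidefinite, it is at most three times its block-diagonal part. This proves (a).

For (b) and (c), subtract a common constant from the fields, so that the far letters contribute $\zeta_a=\sum_{\rm far}x^\nu(\delta_{\xi^\nu,a}-1/q)$. Bernstein's tail inequality gives
\begin{equation}\label{tail}
\Pr(|\zeta_a|\ge tS)\le2\exp\Big(-\frac{t^2\ln q}{2c'+t/\ln q}\Big).
\end{equation}

(b) Take $t=\ln q$. Outside an event of superpolynomially small probability, all letters together contribute at most $S\ln q+6DS\le W/4$ in modulus to each field. The error is then at most $qe^{-W/2}$.

(c) The reference and the near patterns occupy distinct levels, except with probability $\prec1/q$. For fixed $t$ the bound \eqref{tail} is $O(q^{-t^2/2c'})$. So, except with probability $\prec q^{-\delta}$, we also have $|\zeta_a|\le\kappa S$ on these levels and $\zeta_a\le g_0S$ on all levels. The field at $\xi^\mu$ then exceeds every other by $\kappa S$, and $1-G_{\xi^\mu}\le qe^{-\kappa S}$.
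\end{proof}

\subsection{Existence}

Fix an admissible word. The ideal values of $F$ are
\[
u^0=\frac{q1_{\{\cos L\theta<0\}}-1}{q-1},\qquad u^\mu=\sum_{s:w_s=\mu}1_{I_s}.
\]
They generate $Y_*=\beta K*u$, with $Y_*^0=-\Lambda\cos L\theta$ and $Y_*^\mu=S\sum_{s:w_s=\mu}g(\theta-\theta_s)$. Let $\cC$ be the compact convex set of all $Y=Y_*+Z\in\cP_0$ satisfying the following.
\begin{itemize}
\item $Z^0=a\cos L\theta+\phi_0$, where $|a|\le\Lambda/q$, $\|\phi_0\|_2\le W^2/R$, and $\phi_0$ has no frequency $\pm L$.
\item $\|Z^\mu\|_\infty\le1/2$ for all letters, and $Z^\mu=0$ for letters not in $w$.
\item In Case I only, $\phi_0=0$ and $Z^{w_s}(\theta)=z(\theta-\theta_s)$ for a single even function $z$ with $\|z\|_2\le1/q$.
\end{itemize}
Let $\Pi$ be the orthogonal projection onto $\cP_0$. We show that $\mathcal T(Y)=\Pi\,\beta K*F(Y)$ maps $\cC$ into itself. Fix $Y\in\cC$.

\emph{Step 1: Lemma~\ref{lemone} applies.} At the angle $\theta$, call $\mu$ near if $\theta\in N_\mu$. By (W1) and (W2), far letters have $|Y^\mu|\le1$. A near letter has $|Y^\mu-Sg(\theta-\theta_s)|\le1$, where $s$ is its only near occurrence. In Case II the far sum of squares is at most $q$. In Case I, (iv) and the large sieve bound it by $(1+o(1))S^2L/q^2\le c'S^2q/\ln q$. On $I_s$, (iii) gives the conditions on the letters in part (c), with $\mu=w_s$.

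\emph{Step 2: the walls are thin.} By Eqs.~\eqref{par} and \eqref{tools}, $\|Z^0\|_\infty\prec\chi\Lambda$ and $\|\partial_\theta Z^0\|_\infty\prec\chi\Lambda L$. Within $\pi/4L$ of a wall, $Y^0$ is therefore monotone with slope at least $\Lambda L/2$ in modulus. Elsewhere $|Y^0|\ge\Lambda/2$. Let $\cJ$ be the union of the arcs $|\theta-\vartheta|\le\ell_\vartheta$, where
\[
\ell_\vartheta=\frac{2(W+|\phi_0(\vartheta)|)}{\Lambda L}.
\]
Outside $\cJ$ we have $|Y^0|\ge W$, with the sign of $-\cos L\theta$. Equation~\eqref{tools} gives
\begin{equation}\label{ell}
L\ell_\vartheta\prec\chi,\qquad \sum_\vartheta\ell_\vartheta^2\le\frac{CW^2}{\Lambda^2L}.
\end{equation}
Put $f=F(Y)-u$ and $\omega=q^{-\delta}+1_{\cJ}$. If $P_\mu\ge1-\varepsilon$, then $U\le2\varepsilon$ and $|F_\nu-\delta_{\mu\nu}|\le2\varepsilon$ for all $\nu$. Lemma~\ref{lemone} therefore yields
\begin{equation}\label{fb}
U\prec\omega,\qquad |f^0|\le2(1_{\cJ}+q^{-20}),\qquad |f^\mu|\prec\omega1_{N_\mu}+\omega|Y^\mu|/q\quad(\mu\ge1).
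\end{equation}

\emph{Step 3: three integral bounds.} For $\phi\in\cP$ and every letter $\mu$,
\begin{equation}\label{three}
\int_{\cJ}|\phi|\le\frac{CW}\Lambda\|\phi\|_2,\qquad \int\omega\phi^2\prec\chi\|\phi\|_2^2,\qquad \big\|\beta|K|*(\omega1_{N_\mu})\big\|_\infty\prec\chi .
\end{equation}
For the first two, apply the large sieve at a maximum of $|\phi|$ on each arc and use Eq.~\eqref{ell}.

For the third, note that $\beta|K|\prec Le$, where $e(\theta)=(1+L|\theta|)^{-2}+1/q$. The constant part of $\omega$ contributes $\prec q^{-\delta}(1+n/q)$. The arcs contribute
\[
\prec\frac1\Lambda\sum_{\vartheta\in N_\mu}(1+|\phi_0(\vartheta)|)\,e(\theta-\vartheta)\prec\frac1\Lambda\Big(1+\frac nq+\frac qR\Big).
\]
Here we used the Cauchy-Schwarz inequality, (W3), and $\sum_{\vartheta\in N_\mu}e(\theta-\vartheta)^2\prec1+n/q^2\prec1$. Both contributions are $\prec\chi$ by Eq.~\eqref{par}.

\emph{Step 4: the reference pattern.} Write $\tilde Z=\mathcal T(Y)-Y_*=\Pi\,\beta K*f$. By (i), duality and Eq.~\eqref{three}, the part of $\tilde Z^0$ without frequency $\pm L$ has norm at most $C\beta(W/\Lambda+q^{-20})\le CW/R$. Since $|\cos L\theta|\le L\ell_\vartheta$ on each arc, the cosine coefficient has modulus at most
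\[
C\beta R\Big(\sum_\vartheta L\ell_\vartheta^2+q^{-20}\Big)\le CW^2/\Lambda\le\Lambda/q .
\]

\emph{Step 5: the letters.} We have $\|Y^\mu\|_\infty\le2S$, and in Case I also $\|Y^\mu\|_2\prec1/q$. In both cases $(L/q^2)\|Y^\mu\|_2\prec1+n/q$. Use Eqs.~\eqref{fb} and \eqref{three}, treating the two terms of $e$ separately in the convolution with $\omega|Y^\mu|/q$. This gives
\[
\|\tilde Z^\mu\|_\infty\prec\chi+\frac1q+\frac L{q^2}\Big(q^{-\delta}+\frac1\Lambda\Big)\|Y^\mu\|_2\prec\chi .
\]
In Case I, $\int_{N_\mu}\omega\prec\chi/L$. Apply Young's inequality on $N_\mu$, and duality with the second bound in Eq.~\eqref{three} off $N_\mu$. Then
\[
\|\tilde Z^\mu\|_2\prec\beta\|K\|_2\frac\chi L+\frac{\beta R\chi}q\|Y^\mu\|_2\prec\frac{\chi+1/R}q .
\]
Letters not in $w$ stay zero, because $F_\nu=0$ when $x^\nu=0$. The symmetries imposed in Case I are preserved, because $K$ is even and $F$ commutes with permutations of the letters. In that case $F_0(Y)$ is even and has period $2\pi/L$, so $K*F_0(Y)$ is a multiple of $\cos L\theta$ and $\Pi$ has no effect.

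Thus $\mathcal T(\cC)\subset\cC$. Brouwer's theorem gives a fixed point, which is a critical point of $\cF|_{\cP_0}$.

\subsection{Stability}

We prove Eq.~\eqref{hess} at every $Y\in\cC$ and for every $y\in\cP_0$. No symmetry is imposed on $y$, and it may involve letters not in $w$. We integrate the three terms of Lemma~\ref{lemone}(a).

For the last term, $\|y\|_2^2\le\beta R\|y\|_*^2$ and Eq.~\eqref{three} give
\[
\frac1q\int U|y|^2\prec\frac{\beta R\chi}q\|y\|_*^2\prec\frac1R\|y\|_*^2 .
\]

For the near letters, the maximum of $\int_{N_\mu}\omega\phi^2/\|\phi\|_*^2$ over $\cP$ is the largest eigenvalue of $\phi\mapsto\beta K*(\omega1_{N_\mu}\phi)$. An eigenvalue is at most the operator norm on $L^\infty$, which is $\prec\chi$ by Eq.~\eqref{three}. Summing over letters, this term is $\prec\chi\|y\|_*^2$.

For the reference, $\partial_0F_0\le1$ everywhere, and $\partial_0F_0\le2q^{-20}$ where $|Y^0|\ge W$. The remaining set lies in $\cJ$ and consists of $2L$ arcs of length at most $4W/(\Lambda L)$. Write $y^0=a\cos L\theta+\phi$, with $\phi$ free of frequency $\pm L$. Then $a^2\le2\beta R\|y\|_*^2$ and $\|\phi\|_2^2\le16\beta\|y\|_*^2$. The large sieve and $|\cos L\theta|\prec\chi$ on $\cJ$ give
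\[
\int(\partial_0F_0)(y^0)^2\prec\frac{\|\phi\|_2^2+a^2\chi^2}\Lambda+q^{-20}\|y^0\|_2^2\prec\Big(\frac1R+\chi^2\Big)\|y\|_*^2 .
\]
The total is $o(1)\|y\|_*^2$, which proves Eq.~\eqref{hess}.

\subsection{Proof of Theorems~\ref{thmain} and \ref{thadv}}

Lemma~\ref{lemav} turns the fixed point $Y$ into a limit cycle. By Lemma~\ref{lemone}, $1-P_{w_s}(Y)\prec q^{-\delta}$ on $I_s\setminus\cJ$, and $1-P_0(Y)\le q^{-20}$ outside the windows and $\cJ$. The set $\cJ$ covers a vanishing fraction of each of the $2L$ intervals. So the cycle replays $w$ with the stated error for large $\lambda$. There are finitely many words, so one threshold for $\lambda$ serves all of them.

In Case I, Eq.~\eqref{av} reads $\dot Y=\mathcal T(Y)-Y$ on $\cC$, and $v_0=v$ there. This flow stays in the convex set $\cC$, on which $\cF$ is strongly convex. Hence all of $\cC$ is attracted to the fixed point. Forcing the updates to follow $w$ replaces $F_\mu$ by $u^\mu$ for letters, and $F_0$ by $1_{\{\cos L\theta<0\}}$. After a long time $X$ is then within $O(1/\lambda)$ of a rotation of the point of $\cC$ with $a=\Lambda/q$ and $z=0$. The basin statement of Appendix~\ref{appav}, applied to a small closed ball around this point, completes the proof of Theorem~\ref{thmain}.

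In Case II, words that are not cyclic shifts of each other give different cycles. Lemma~\ref{lemword} gives their number. For the margin, note that for $p=q$ the following are bounded by powers of $q$: the third derivatives of $\cF$, the constants comparing $\|\cdot\|_*$ with $\|\cdot\|_\infty$, the norm of $\partial_\theta Y$, and the Lipschitz constant of $(\rho_\xi)\mapsto X$. So the Hessian of $\cF|_{\cP_0}$ lies between $1/4$ and $1$ on a ball of radius $q^{-C'}$ about $Y$. The concentric ball of one third that radius lies in a sublevel set of $\cF$ that does not reach the boundary of the larger ball. It is therefore attracted under $v_0$, and by the cycle for large $\lambda$. A state within $\Delta$ of the cycle crosses $\cP_0$ within about one revolution, at distance $q^{O(1)}\Delta+O(1/\lambda)$ from $Y$. Thus $\Delta=q^{-C}$ suffices. \qed

\section{Upper bounds}\label{appup}

\subsection{Proof of Theorem~\ref{thcount}}

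Let $A_a^\mu=\E[\rho_\xi\,|\,\xi^\mu=a]$. These matrices determine $x$. By Eq.~\eqref{cond} they obey the closed equations
\[
\dot A_a^\mu=(\cD-1)A_a^\mu+\one/q+F_\mu(x)\big(\ket a\!\bra a-\one/q\big).
\]
On an attractor we may integrate from $t=-\infty$, which gives
\[
A_a^\mu=(1-\cD)^{-1}(\one/q)+Q_\mu\big(\ket a\!\bra a-\one/q\big),\qquad Q_\mu=\int_0^\infty F_\mu(x(t-s))e^{s(\cD-1)}ds .
\]
By the Cayley-Hamilton theorem, $Q_\mu$ is a real polynomial in $\cD$ of degree less than $d$. So all attractors project into one affine space of dimension at most $pd$. In the norm $\max_{\mu,a}\|A_a^\mu\|$ their projections have total diameter at most one.

Suppose that points $\rho,\rho'$ of two attractors have $\|A-A'\|\le\Delta/(2pq)$. With $\gamma=\Delta/2$ put
\[
\tilde\rho_\xi=(1-\gamma)\Big[\rho_\xi+\sum_\mu(A'-A)^\mu_{\xi^\mu}\Big]+\gamma\frac\one q,\qquad
\tilde\rho'_\xi=(1-\gamma)\rho'_\xi+\gamma\frac\one q .
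\]
The sum over $\mu$ is traceless and has norm at most $\gamma/q$. Hence $\tilde\rho,\tilde\rho'$ are states within distance $\Delta$ of $\rho,\rho'$, and they are diagonal in the classical case. Since $\sum_a(A'-A)_a^\mu=0$, they have the same conditional means, and so generate the same $x(t)$. Their distance then decays at least as fast as $e^{-t}$, so the two attractors intersect.

Disjoint attractors therefore give points separated by $\Delta/(2pq)$. Comparing volumes of balls proves the bound. \qed

\subsection{Proof of Theorem~\ref{thconv}}

We first show that $P_\mu(x)\ge1-\varepsilon$ implies $x^\mu>0$ and
\begin{equation}\label{cross}
\sum_{\nu\ne\mu}\min\{y_\nu^2,1\}\le\Gamma:=\frac{Cq}{\ln(1/\varepsilon)},\qquad y_\nu=x^\nu/x^\mu .
\end{equation}
Condition on $\xi^\mu=a$, fix $b\neq a$, and let $s_\nu=\delta_{\xi^\nu,b}-\delta_{\xi^\nu,a}$. These variables are independent and symmetric. If $h_b\ge h_a$ then $G_a\le1/2$, so $\Pr(\sum_{\nu\ne\mu}x^\nu s_\nu\ge x^\mu)\le2\varepsilon$. Symmetry forces $x^\mu>0$ and gives $\Pr(|\sum y_\nu s_\nu|\ge1)\le4\varepsilon$.

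L\'evy's inequalities \cite{LT} bound the tail of the largest term, and of the largest partial sum in any order, by twice the tail of the full sum. Hence each reaches modulus one with probability at most $8\varepsilon$. The bound on terms shows that at most $C\varepsilon q$ indices have $|y_\nu|\ge1$.

Let $\Sigma$ be the sum over the other indices. Its steps are smaller than one. Restarting the partial sums whenever they have moved by one gives $\Pr(|\Sigma|\ge2j)\le(8\varepsilon)^j$. For $t=\frac14\ln(1/8\varepsilon)$, which satisfies $t^2\le q$, it follows that
\[
2e^{2t}\ge\E e^{t\Sigma}\ge\prod_{|y_\nu|<1}\Big(1+\frac{t^2y_\nu^2}q\Big)\ge\exp\Big(\frac{t^2}{2q}\sum_{|y_\nu|<1}y_\nu^2\Big).
\]
This proves Eq.~\eqref{cross}. We may take $\Gamma\ge1$.

Now let the patterns $\mu_1,\dots,\mu_L$ be retrieved at times $t_1,\dots,t_L$. On an interval of vanishing length the evolution of each $\rho_\xi$ is unitary up to $o(1)$. So each $x^\mu(t)$ is within $o(1)$ of a combination of the same $d(H)$ exponentials. Along a subsequence the labels are fixed and the vectors $x(t_s)$ converge. The limit matrix $(x^{\mu_{s'}}(t_s))_{s',s}$ has rank at most $d(H)$. Divide each column by its diagonal entry. The columns then satisfy Eq.~\eqref{cross}.

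Keep each index independently with probability $1/(2\Gamma)$. By Markov's inequality, a kept column has off-diagonal sum of squares less than one on the kept rows with probability at least $1/2$. Discarding the other indices, we find a principal submatrix $Q$ of size $L'\ge L/(4\Gamma)$ with $\mathrm{Tr}\,Q=L'$ and $\mathrm{Tr}\,Q^TQ\le2L'$. The trace bound for the rank, used in a similar way in Ref.~\cite{Alon}, gives
\[
d(H)\ge\frac{(\mathrm{Tr}\,Q)^2}{\mathrm{Tr}\,Q^TQ}\ge\frac L{8\Gamma}.
\]
This is the stated bound. \qed

\section{Finite networks}\label{appN}

\subsection{Mean-field limit}

Almost surely each type has limiting frequency $q^{-p}$. Commutators of collective observables are $O(1/N)$. Modulo sequences of vanishing norm, these observables therefore generate a commutative $C^*$-algebra, whose spectrum lies in the set of states $(\rho_\xi)$. Inequalities between continuous functions on this set thus hold as operator inequalities up to $o(1)$. For a real polynomial $V$ write $\hat V$ for its symmetrized operator, and $\dot V$ for its derivative along Eq.~\eqref{mf}. Let $\cL$ be the Heisenberg generator.

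The factor $\hat\Gamma=\sqrt{G_b(\xi_i,\hat x)}$ is diagonal and changes by $O(1/N)$ when one neuron changes. On an operator $o_j$ at a site $j\ne i$, the dissipator of $\hat J^{\,i}_{ab}$ gives $-\frac12\ket a\!\bra a_i[\hat\Gamma,[\hat\Gamma,o_j]]=O(N^{-2})$. The terms $j=i$ give the single-neuron equation \eqref{mf}, up to $o(1)$. The commutator of a jump with a collective observable is $O(1/N)$, so $\cL$ obeys the product rule on such observables up to $O(1/N)$. Hence $\cL\hat V$ equals $\dot V$ in the quotient algebra. Limiting distributions therefore solve the Liouville equation of Eq.~\eqref{mf}, and are transported by its flow over bounded times.

\subsection{Proof of Theorem~\ref{thN}}

Take a smooth Lyapunov function for $\mathcal O$ \cite{Wilson}, rescale it, make it constant outside a small neighborhood, and approximate it in $C^1$. This gives a polynomial $V$ with $V<-1$ on $\mathcal O$, $V>1$ outside the $\epsilon$-neighborhood of $\mathcal O$, and $\dot V<0$ where $|V|\le1$. By compactness $\dot V\le f(V)$ for a continuous $f$ that is at most $-2b_0<0$ on $[-1,1]$.

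The operator $A=N\hat V$ is a sum of terms on boundedly many sites, with bounded total strength at each site. So $\|\mathrm{ad}_A^k\,o_j\|\le k!\,C^k\|o_j\|$. For small complex $z$, conjugation by $e^{zA}$ thus changes $o_j$, and hence $\hat x$, by $O(|z|)$. The function $\sqrt{G_b}$ is holomorphic near the real range of $x$. By Cauchy's formula the conjugated jumps and their adjoints are bounded uniformly in $N$. Therefore
\[
\Xi(z)=e^{-zA}\cL(e^{2zA})e^{-zA}
\]
is holomorphic and $O(N)$ on a disc independent of $N$. It follows that $\Xi(z)=2zN\cL\hat V+O(z^2N)$. Fix a small $z>0$ and put $Q=e^{2zA}$. For large $N$ we obtain
\[
\cL Q\le2zN\big(f(\hat V)+b_0\big)Q .
\]

A positive unital map $\Phi$ satisfies $\Phi(M^{-1})\ge\Phi(M)^{-1}$ for $M>0$ \cite{Choi}. Apply this to $e^{t\cL}$ and $M=1+Q$, and differentiate at $t=0$. For $\Theta=Q/(1+Q)$ the result is
\[
\cL\Theta\le(1+Q)^{-1}(\cL Q)(1+Q)^{-1}\le CNe^{-2zN}.
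\]
The last step uses that $f+b_0<0$ on $[-1,1]$, and that $Q/(1+Q)^2\le e^{-2zN}$ on the rest of the spectrum of $\hat V$.

For a product state in the neighborhood $\{V<-1\}$, the expectation of $\Theta$ tends to zero. It continues to do so uniformly for $t\le e^{zN}$. Since $\Theta\ge1/2$ where $\hat V\ge0$, every limiting distribution is supported in $\{V\le0\}$. This proves the theorem with $b=z$. \qed

\end{document}
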